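\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\bR{{\mathbf{R}}}
\def\Opt{\hbox{\rm Opt}}
\def\vol{\mathop{\rm vol}}
\def\Np{N_{\rm pure}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}
\title{How many cuts must a dual method remember?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dual method for optimization over a domain given by a Linear Optimization oracle assembles its primal solution from an accuracy certificate, so every cut it remembers has a primal point attached. We ask how the number of oracle calls needed for a certificate of resolution $\epsilon$ depends on the number $m$ of remembered cuts and on the dual dimension $n$. All other resources are free, and the answers of the oracle need not be reproducible.

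For $m\le n-2$ the worst-case count on the Euclidean ball is exactly $\lceil\epsilon^{-2}\rceil$, so memory does not save a single call. The order is still $\epsilon^{-2}$ for $m=n-1$. It is $\epsilon^{-1}$ for $m=n$, and $\ln(1/\epsilon)$ for $m>n$. If cuts may be discarded but not aggregated, the order at $m=n$ is $\epsilon^{-(2-2^{1-n})}$, and linear convergence is impossible for $m<2n$. For a $\delta$-accurate Linear Optimization oracle, the same exponents apply to $\delta/\epsilon$, up to an additive logarithmic term. In particular, one stored primal point suffices for linear convergence down to accuracy $2\delta$.
\end{abstract}

\section{Introduction}
\paragraph{Motivation and background.}
Cox, Juditsky and Nemirovski \cite{CJN} consider the pair of problems
$$
\Opt=\max_{x\in X}\Big[f_*(x):=\min_{y\in Y}F(x,y)\Big],\eqno{(P)}
$$
$$
\Opt=\min_{y\in Y}\Big[f(y):=\max_{x\in X}F(x,y)\Big].\eqno{(D)}
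$$
Here $F(x,y)=\langle x,Ay+a\rangle+\psi(y)$, the function $\psi$ is convex and Lipschitz, $Y\subset\bR^n$ is a convex body, and $X$ is a convex compact set given by a Linear Optimization (LO) oracle. They apply a subgradient method to $(D)$. Each step produces a point of $X$ and an affine function of $y$, the {\sl cut}. If a convex combination of the cuts is small on $Y$, the same combination of the points nearly solves $(P)$.

Points of $X$ are large objects, and this limits the number $m$ of cuts a method can keep. The NERML algorithm of \cite{NERML,CJN} works with any $m$, and its efficiency estimate $O(\epsilon^{-2})$ does not depend on $m$. Experiments in \cite[section 6]{CJN} led its authors to guess that memory pays off substantially only when $m$ is comparable to $n$. A footnote there also suggests that in matrix problems one could store rank one matrices only. These correspond to cuts which have never been aggregated.

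This raises a question about all methods at once: {\sl what is the best rate at which a certificate can be built with $m$ cuts, and does aggregation matter?}

Aggregation and selection of cuts are classical \cite{Kiw83,Kiw95}. The known estimates for bundle methods on general convex problems do not improve with $m$ \cite{DG,JTZ}, although a gain has been proved for piecewise smooth objectives \cite{LZ}. Cutting plane methods converge linearly with $O(n)$ cuts \cite{Vaidya}, or with $n+1$ aggregated ones \cite{YL}. The certificates of \cite{NOR,GGD} for cutting plane methods are computed after the run, from stored answers.

The closest lower bounds restrict the number of {\sl bits} of memory \cite{MSSV,Bl,MNS,YB}. In particular, Blanchard \cite{Bl} shows that, over a wide range of accuracies, solving feasibility problems with subquadratic memory takes a power of $1/\epsilon$ queries. That model is incomparable with ours, in which bits are free. We know of no earlier lower bound for general methods in terms of the number of cuts.

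\paragraph{Contents of this paper.}
Put
$$
p_d=2-2^{1-d}\qquad[\,p_0=0,\ p_1=1,\ p_2=3/2,\ p_3=7/4,\ldots].
$$
For fixed $n$ and $\epsilon\to0$, the number of oracle calls has the following order.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
memory & with aggregation & without aggregation\\ \hline
$m<n$ & $\epsilon^{-2}$ & infinite\\
$m=n$ & $\epsilon^{-1}$ & $\epsilon^{-p_n}$\\
$n<m<2n$ & $\ln(1/\epsilon)$ & at least $\epsilon^{-p_d}$, $d=\lfloor n/(m-n+1)\rfloor$\\ \hline
\end{tabular}
\end{center}
Two of the upper bounds are essentially known: $\epsilon^{-2}$ is attained by Mirror Descent, and $\ln(1/\epsilon)$ by the method of Yamnitsky and Levin \cite{YL}. Most of the work concerns the critical case $m=n$.

Section \ref{s:model} defines the model and states the results. Section \ref{s:methods} builds the methods, and section \ref{s:lower} gives the lower bounds. Section \ref{s:LO} transfers both to problem $(P)$ with an inexact LO oracle. The two lemmas which produce the exponent $p_n$ are proved in the appendix.

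Below, $|\cdot|$ is the Euclidean norm and $B_R$ is the closed ball of radius $R$ about the origin. The symbol $O(1)$ denotes an absolute constant, and $c_n,C_n$ denote positive constants depending only on $n$.

\section{Accuracy certificates and memory}\label{s:model}
\subsection{Situation}
A {\sl $\delta$-accurate LO oracle}, called at $y_t\in Y$, returns some $x_t\in X$ with $F(x_t,y_t)\ge f(y_t)-\delta$. We set $g_t=A^Tx_t+\psi'(y_t)$ and define the cut
$$
h_t(y)=\langle g_t,y_t-y\rangle .
$$
An {\sl accuracy certificate} \cite{NOR,CJN} is a convex combination $h=\sum_\tau\lambda_\tau h_\tau$, and its {\sl resolution} is $\max_Yh$. For $\widehat x=\sum_\tau\lambda_\tau x_\tau$, convexity in $y$ gives $F(\widehat x,y)\ge\sum_\tau\lambda_\tau F(x_\tau,y_\tau)-h(y)$. Hence
\begin{equation}\label{recover}
\Opt-f_*(\widehat x)\le\delta+\max_Yh .
\end{equation}

A {\sl method with memory $m\ge1$} is a deterministic procedure which holds a {\sl bundle} of at most $m$ affine functions, initially empty. At step $t$ it chooses $y_t\in Y$ and receives $g_t$. The best resolution now available is, by the minimax theorem,
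\begin{equation}\label{res}
\epsilon_t=\max_{y\in Y}\min\{h(y):\ h=h_t\hbox{ or $h$ is in the bundle}\}.
\end{equation}
The method then forms its next bundle from at most $m$ convex combinations of these functions. It is {\sl pure} if it only selects some of them. In either case it needs to keep one point of $X$ per member of the bundle.

Nothing else is restricted. Search points and weights may depend on the whole history in an arbitrary way. NERML is such a method, provided that each phase is initialized from the current bundle.

As in \cite[section 3]{CJN}, we first assume only that the answers $g_t$ are bounded. Let $Y=B_1$, and let the oracle return any vectors with $|g_t|\le1$. We denote by $N(m,\epsilon)$ the least number of steps within which some method with memory $m$ ensures $\epsilon_t\le\epsilon$ for every oracle. The same quantity for pure methods is $\Np(m,\epsilon)$.

\subsection{Main results}
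\begin{proposition}\label{P1} Let $0<\epsilon<1$.
\begin{itemize}
\item[\rm(i)] If $m\le n-2$, then $N(m,\epsilon)=\lceil\epsilon^{-2}\rceil$. If $m=n-1$, then $\frac14\epsilon^{-2}\le N(m,\epsilon)\le\lceil\epsilon^{-2}\rceil$.
\item[\rm(ii)] $\frac12\epsilon^{-1}\le N(n,\epsilon)\le O(1)n^3\epsilon^{-1}$.
\item[\rm(iii)] If $m>n$, then $n\log_2\frac1{2\epsilon\sqrt n}\le N(m,\epsilon)\le O(1)n^3\ln(2/\epsilon)$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{P2} Let $0<\epsilon<n^{-1/2}$.
\begin{itemize}
\item[\rm(i)] If $m<n$, then $\Np(m,\epsilon)=\infty$.
\item[\rm(ii)] $c_n\epsilon^{-p_n}\le\Np(n,\epsilon)\le C_n\epsilon^{-p_n}$.
\item[\rm(iii)] If $n<m<2n$, then $\Np(m,\epsilon)\ge c_n\epsilon^{-p_d}$, where $d=\lfloor n/(m-n+1)\rfloor\ge1$.
\end{itemize}
\end{proposition}

An accurate LO oracle has less freedom than an arbitrary one. The next result measures the difference. We assume that we can separate points from $Y$, and that we know an ellipsoid $E_0\supset Y$ with $\vol E_0\le n^n\vol Y$. Such an ellipsoid exists by John's theorem.

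\begin{proposition}\label{P3} Let $0<\epsilon\le\delta\le V$ be given, let $\max_Yf-\min_Yf\le V$, and let the LO oracle be $\delta$-accurate.

{\rm(i)} A certificate of resolution at most $\epsilon$, and with it a $(\delta+\epsilon)$-solution to $(P)$, can be built in $O(1)n^3\ln(2nV/\epsilon)+K$ calls, where
$$
K=\left\{\begin{array}{ll}
O(1)n^3(\delta/\epsilon)^2&\hbox{with memory $1$,}\\
C_n(\delta/\epsilon)^{p_n}&\hbox{by a pure method with memory $n$,}\\
O(1)n^{9/2}\,\delta/\epsilon&\hbox{with memory $n$,}\\
0&\hbox{with memory $n+1$.}
\end{array}\right.
$$

{\rm(ii)} Let $\epsilon<\delta/2$. There is a problem $(P)$ with $Y=B_1$ on which, for the worst $\delta$-accurate oracle, a method with memory $m$ needs at least $N(m,2\epsilon/\delta)$ calls to form a $(\delta+\epsilon)$-solution. A pure method needs at least $\Np(m,2\epsilon/\delta)$ calls.
\end{proposition}

\paragraph{Discussion.}
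For the oracles covered by the efficiency estimates of \cite{CJN}, the guess made there holds in a sharp form: the whole transition occurs between $m=n-1$ and $m=n+1$. Proposition \ref{P3} shows what this memory is needed for. Accuracy $2\delta$ is reached at a linear rate with one stored primal point. Only the final approach to $\delta$ requires long memory, and there all three powers of $\delta/\epsilon$ are optimal.

The lower bounds allow the oracle to answer differently when it is called twice at the same point, as a warm-started iterative solver may do. For a method which never revisits a point, our oracles are ordinary vector fields. Some assumption of this kind is necessary. If answers could be reproduced at will, a method could store search points in place of cuts and regenerate the certificate at the end.

Our results do not bound the storage in the dual space, and they do not cover randomized methods. We have not determined the optimal dependence on $n$ for $m\ge n$, or whether Proposition \ref{P2}(iii) is sharp.

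\section{Building certificates with restricted memory}\label{s:methods}
\subsection{Preliminaries: deep cuts}\label{s:deep}
Assume that $B_1\subset Y$ and that, for a known $\Delta>0$, every answer $g$ at a point $y$ satisfies
\begin{equation}\label{coerc}
\langle g,y\rangle\ge|g|-\Delta .
\end{equation}
An answer $g=0$ gives resolution $0$, so we ignore this case. To {\sl examine} a point $y\in\bR^n$ means the following.
\begin{itemize}
\item If $y\in Y$, we call the oracle and set $\sigma(z)=\langle g,y-z\rangle-\epsilon$.
\item If $y\notin Y$, we choose $g\ne0$ such that $\sigma(z)=\langle g,y-z\rangle$ is nonnegative on $Y$. Here $\langle g,y\rangle\ge|g|$, because $B_1\subset Y$.
\end{itemize}
A nonnegative combination of such functions occupies at most one place in the bundle: we keep the cuts entering it, with their weights normalized to sum to 1. Suppose that the combination is negative on $Y$. It stays negative when the terms of the second kind are deleted. The corresponding certificate therefore has resolution less than $\epsilon$.

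Put $\gamma=\epsilon/\Delta$. Given $w\in\bR^n$, let us examine $y=\gamma w/(1+\gamma)$. Since $y-\gamma w=-\gamma y$, in both cases we get $\sigma(\gamma w)\le-\gamma|g|$. Thus the function $z\mapsto\sigma(\gamma z)/(\gamma|g|)$ is majorized by $s(z)=\langle g,w-z\rangle/|g|-1$. This lets us play the following game.
\begin{quote}
{\bf Game ${\cal G}(R)$.} At each step we name $w\in\bR^n$ and receive an affine function $s$ with $|\nabla s|=1$ and $s(w)=-1$. We store at most $m$ functions, each a nonnegative combination of $s$ and the previously stored ones. We win when we can form such a combination which is negative on $B_R$.
\end{quote}
A win yields a combination of the $\sigma$'s which is negative on $B_{\gamma R}$. In Propositions \ref{P1} and \ref{P2} we can take $\Delta=2$, so it suffices to win ${\cal G}(2/\epsilon)$.

\paragraph{Memory one.}
Start from $w_1=0$, set $w_{t+1}=w_t+\nabla s_t$, and store $\sum_\tau s_\tau$. Summing the identities $|w_{t+1}-z|^2=|w_t-z|^2-2s_t(z)-1$ gives $2\sum_{\tau\le t}s_\tau(z)\le|z|^2-t$. So we win within $R^2+1$ steps.

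The precise upper bound in Proposition \ref{P1}(i) comes from \cite[Proposition 3.1]{CJN}. On $B_1$, with $|g_t|\le1$, a $t$-step run of Euclidean Mirror Descent has resolution at most $t^{-1/2}$, and its certificate is a running average.

\subsection{Certificates with restricted memory, I: $n$ and $n+1$ aggregated cuts}\label{s:agg}
\subsubsection{Construction}
Call an affine function $q$ {\sl safe} if we hold a nonnegative combination of received functions, possibly the zero one, which is at most $q-\frac12|\nabla q|$ on $B_R$. By the triangle inequality, nonnegative combinations of safe functions are safe. The function $s+\frac12$ is safe when $s$ has just been received. So is every affine function which is nonnegative on $B_{R'}$, where $R'=R+\frac12$.

Both methods store safe functions $q_i$. They stop, having won, when
\begin{equation}\label{stop}
\textstyle\sum_iq_i<\frac12\sum_i|\nabla q_i|\quad\hbox{on }B_R .
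\end{equation}

\paragraph{Merging.}
Both use the following update, taken from \cite{YL}. Let $q=\sum_iv_iq_i-\beta$ be safe, with real $v_i$ and $\beta$. Let $v_j=\max_iv_i$, and let $D>0$ satisfy $\sum_i|v_i|\le2nD$. We set
$$
\alpha=\frac1{8n^2D},\qquad q_i^+=(1-\alpha v_i)q_i\ \ (i\ne j),\qquad q_j^+=(1-\alpha v_j)q_j+\alpha q .
$$
Since $|\alpha v_i|\le\frac14$, the new functions are safe. Moreover,
$$
\textstyle\sum_iq_i^+=\sum_iq_i-\alpha\beta,\qquad q_j^+=q_j+\alpha\sum_{i\ne j}v_iq_i-\alpha\beta .
$$
The linear part of this transformation has determinant $\Pi=\prod_{i\ne j}(1-\alpha v_i)$. From $\ln(1-u)\ge-u-u^2$ for $|u|\le\frac12$, and from $\sum_iv_i^2\le4n^2D^2$, we get
\begin{equation}\label{merge}
\ln\Pi\ge\alpha\Big(v_j-\sum_iv_i\Big)-\frac1{16n^2}.
\end{equation}

\paragraph{A. Memory $n$.}
With $n$ inequalities we cannot enclose a simplex. Instead we keep a simplicial cone and push it across $B_R$ along the last coordinate. Write $\partial_n$ for the derivative in that direction. The functions $q_1,\ldots,q_n$ have linearly independent gradients and satisfy
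\begin{equation}\label{inv}
\textstyle\sum_iq_i(z)=z_n-b,\qquad\partial_nq_i\ge0\quad(1\le i\le n)
\end{equation}
for some real $b$. We start from the safe functions
$$
q_i(z)=\frac{z_i+R'}n\quad(i<n),\qquad q_n(z)=z_n-\frac1n\sum_{i<n}z_i+2R' .
$$
A step consists of three actions.
\begin{itemize}
\item[\bf A.1.] Name the point $w$ at which all $q_i$ equal $\kappa=\frac1{2n}(1-\frac1{2n})$, and receive $s$.
\item[\bf A.2.] Form $q=s+\frac12+\max\{0,-\partial_ns\}\sum_iq_i$. This function is safe and has $\partial_nq\ge0$. Since $|\partial_ns|\le1$ and $n\kappa<\frac12$, we have $q(w)<0$.
\item[\bf A.3.] Write $q=\sum_iv_iq_i-\beta$. If $v=0$, then $q$ is a negative constant and we have won. Otherwise merge with $D=v_j-\frac1{2n}\sum_iv_i$.
\end{itemize}
We check that the merge is legitimate. By (\ref{inv}), $\partial_nq$ is a convex combination of the $v_i$, so $v_j\ge0$. Hence $|v_i|\le2v_j-v_i$ for all $i$, and $0<\sum_i|v_i|\le2nD$. The merge preserves (\ref{inv}), with $b^+=b+\alpha\beta$.

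\paragraph{B. Memory $n+1$.}
This is the method of \cite{YL}. The functions $q_0,\ldots,q_n$ form a basis of the affine functions and sum to 1. We start from the safe functions $q_i(z)=(z_i+R')/(2nR')$, $1\le i\le n$, and $q_0=1-\sum_{i\ge1}q_i$.

At each step we name the point where all $q_i$ are equal, and write $q=s+\frac12=\sum_iv_iq_i$. Then $\sum_iv_i<0$. If all $v_i\le0$, then $s+\sum_i|v_i|q_i\equiv-\frac12$, and we have won. Otherwise we merge with $\beta=0$ and $D=v_j-\sum_iv_i$. At most $n$ of the $v_i$ are positive, so $\sum_i|v_i|\le2nv_j-\sum_iv_i\le2nD$.

\subsubsection{Efficiency estimate}
\begin{proposition}\label{Pagg}
Method {\bf A} wins ${\cal G}(R)$ within $128n^3R'+1$ steps. Method {\bf B} wins within $16n^3\ln(4R')+1$ steps.
\end{proposition}
{\bf Proof.} Let $G$ be the matrix with rows $\nabla q_1,\ldots,\nabla q_n$.

For method {\bf A}, consider $\Psi=\ln|\det G|+2nb$. The inequality $q(w)<0$ means that $2n\beta>(1-\frac1{2n})\sum_iv_i$. By (\ref{merge}), a merge increases $\Psi$ by
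$$
\ln\Pi+2n\alpha\beta\ge\alpha D-\frac1{16n^2}=\frac1{16n^2}.
$$
Initially $\Psi\ge-n\ln n-6nR'$. While (\ref{stop}) fails, we have $0<\sum_i|\nabla q_i|\le u:=2(R-b)$. Hadamard's inequality then gives
$$
\Psi\le n\ln(u/n)+2nR-nu\le2nR-n\ln n .
$$
Thus $\Psi$ grows by at most $8nR'$ while (\ref{stop}) fails, which proves the first bound.

For method {\bf B}, the identity $\sum_iq_i=1$ shows that $\det G$ is, up to sign, the determinant of the full coefficient matrix of $q_0,\ldots,q_n$. By (\ref{merge}), each merge increases $\ln|\det G|$ by at least $1/(16n^2)$. Initially $|\det G|=(2nR')^{-n}$, and $|\det G|\le(2/n)^n$ while (\ref{stop}) fails. \qed

With $R=2/\epsilon$ we obtain the upper bounds in Proposition \ref{P1}(ii) and (iii).

\subsection{Certificates with restricted memory, II: $n$ pure cuts}\label{s:pure}
\subsubsection{Construction}
Here a classical scheme turns out to be optimal: project, and keep the active constraints (cf.\ \cite{GI,Kiw95}). We start from $z_0=0$ and $I_0=\emptyset$. At step $t$ we name $z_{t-1}$, receive $s_t$, and set
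$$
U_t=\{z:\ s(z)\ge0\hbox{ for all }s\in I_{t-1}\cup\{s_t\}\}.
$$
If $U_t$ misses $B_R$, we have won, by the minimax theorem. Otherwise let $z_t$ be the point of $U_t$ nearest to the origin. By the optimality conditions and Carath\'eodory's theorem, $z_t$ is a nonnegative combination of linearly independent gradients of constraints active at $z_t$. These constraints, at most $n$ in number, form $I_t$.

\subsubsection{Efficiency estimate}
The point $z_t$ is also the projection of the origin onto $\{z:s(z)\ge0,\ s\in I_t\}$. It follows that $\langle z_{t-1},z_t-z_{t-1}\rangle\ge0$. Since $z_t\ne z_{t-1}$, we get $|z_t|>|z_{t-1}|$, and therefore $s_t\in I_t$.

Thus the method produces a {\sl run}. By this we mean points $z_0,\ldots,z_T$ and sets $I_0,\ldots,I_T$ of affine functions such that:
\begin{itemize}
\item[(a)] the gradients of the members of $I_t$ are linearly independent and have norm at most 1, and $z_t$ is the point of their common zero set nearest to the origin;
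\item[(b)] for $t\ge1$, the set $I_t$ consists of some members of $I_{t-1}$ and a new function $s_t$ with $s_t(z_{t-1})=-1$;
\item[(c)] for $t\ge1$, the {\sl gain} $\Gamma_t:=|z_t|^2-|z_{t-1}|^2$ is at least $|z_t-z_{t-1}|^2$.
\end{itemize}
\begin{lemma}\label{Lrun}
Every run in $\bR^d$ with $|z_T|\le R$ has length $T\le C_dR^{p_d}$.
\end{lemma}
The proof is in section \ref{A:run}. With $R=2/\epsilon$, the lemma gives the upper bound in Proposition \ref{P2}(ii).

\section{Lower complexity bounds}\label{s:lower}
We use resisting oracles, in the manner of \cite{NYu}. Each of them maintains a {\sl witness}, that is, a point of $Y$ at which all functions in (\ref{res}) are at least some $\eta>0$. This property survives convex combinations, and it implies $\epsilon_t\ge\eta$.

\subsection{Methods with aggregation}
We prove the lower bounds in Proposition \ref{P1}. The witness $z$ starts at the origin. Before step $t$, the oracle finds two points at distance $2\eta$ from each other at which all members of the bundle are at least $\eta$. The one farther from $y_t$ becomes the new $z$, and the answer is $g_t=(y_t-z)/|y_t-z|$. Then $h_t(z)=|y_t-z|\ge\eta$. The two points are chosen as follows, with $e$ a unit vector.
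\begin{itemize}
\item If $m\le n-2$, take $e$ orthogonal to $z$ and to all gradients in the bundle, and use $z\pm\eta e$. After $t$ steps, $|z|^2=t\eta^2$.
\item If $m=n-1$, take $e$ orthogonal to these gradients, with $\langle e,z\rangle\le0$, and use $z$ and $z+2\eta e$. After $t$ steps, $|z|^2\le4t\eta^2$.
\item If $m=n$, take $e$ with $\langle\nabla h,e\rangle\ge0$ for all $h$ in the bundle, and use $z$ and $z+2\eta e$. Such an $e$ exists because the gradients either lie in a proper subspace or form a basis. After $t$ steps, $|z|\le2t\eta$.
\end{itemize}
The witness stays in $B_1$ for $N$ steps when $\eta$ equals $N^{-1/2}$, $\frac12N^{-1/2}$ and $\frac1{2N}$, respectively. This proves (i) and (ii).

The lower bound in (iii) is classical. The oracle starts from the box $[-n^{-1/2},n^{-1/2}]^n$ and halves it along the coordinates in cyclic order. Each time it answers with a signed coordinate vector whose cut is nonnegative on the retained half. After $N$ steps, every cut is at least $2^{-\lceil N/n\rceil}n^{-1/2}$ at the center of the box. \qed

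\subsection{Pure methods}
We prove the lower bounds in Proposition \ref{P2}. Let first $m<n$. The oracle uses only the signed coordinate vectors $\pm e_i$. At each step some coordinate $i$ is absent from the bundle. The oracle resets the $i$-th coordinate of the witness to whichever of $\pm n^{-1/2}$ is farther from that of $y_t$, and answers $\pm e_i$ accordingly. Then $\epsilon_t\ge n^{-1/2}$ forever, which proves (i).

For $m=n$, the method can force the witness to move. The oracle will make this motion follow nested spirals.

\begin{lemma}\label{Lspiral}
Let $d\ge1$ and let $R$ be large enough in terms of $d$. There is an oracle answering with unit vectors of $\bR^d$ which has the following property. Whatever the search points in $\bR^d$, and whichever at most $d$ of the available cuts are retained after each step, for $c_dR^{p_d}$ steps there is a point of $B_R$ at which the retained cuts and the new cut are all at least $1$.
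\end{lemma}
The proof is in section \ref{A:spiral}.

Now let $m=n+k$ with $0\le k<n$. Split $\bR^n$ into $k+1$ coordinate subspaces, each of dimension at least $d=\lfloor n/(k+1)\rfloor$. Equip each with the oracle of Lemma \ref{Lspiral}, taking $2\epsilon$ as the unit of length and $R=1/(2\epsilon\sqrt{k+1})$.

The bundle has at most $n+k$ members. So at each step some subspace has no more of its cuts in the bundle than its dimension. We let the oracle of this subspace answer at the projection of $y_t$. Each oracle then faces a legitimate pure method at its own turns.

For at least $c_nR^{p_d}$ steps, the sum of the $k+1$ witnesses lies in $B_1$ and is a witness with $\eta=2\epsilon$. This proves (iii) and the lower bound in (ii) for small $\epsilon$. The remaining values of $\epsilon$ are covered by decreasing $c_n$. \qed

\section{Solving $(P)$ with an inexact LO oracle}\label{s:LO}
We now prove Proposition \ref{P3}. The method for (i) has three stages, and only the cost of the second depends on the memory.

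\paragraph{A. Rounding a level set.}
No primal point is stored at this stage. We use the shallow-cut lemma \cite[section 3.3]{GLS}:
\begin{quote}
Let $E$ be an ellipsoid with center $o$, let $y\in o+\frac1{2n}(E-o)$, and let $g\ne0$. Then $\{z\in E:\langle g,z-y\rangle\le0\}$ lies in an explicit ellipsoid of volume at most $e^{-c/n}\vol E$, where $c>0$ is an absolute constant.
\end{quote}
Let $y_*$ solve $(D)$, and put $Q=\{y\in Y:f(y)\le\Opt+\delta\}$. By convexity,
\begin{equation}\label{Q}
Q\supset y_*+(\delta/V)(Y-y_*).
\end{equation}
Hence, starting from $E_0$, we can make at most $O(1)n^2\ln(2nV/\delta)$ cuts without removing a point of $Q$.

We first run the central-cut Ellipsoid method for more than this number of steps. We cut with the oracle's $g_t$ when the center is in $Y$, and with a separator otherwise. Some $z\in Q$ is removed, necessarily by an oracle cut. For that cut, $F(x_t,y_t)\le F(x_t,z)\le\Opt+\delta$. So the least observed value $u$ of $F(x_t,y_t)$ satisfies $|u-\Opt|\le\delta$.

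We then restart from $E_0$. At each round we test the $2n$ endpoints of the principal axes of $o+\frac1{2n}(E-o)$. If one of them is outside $Y$, or yields $F(x_t,y_t)>u+2\delta$, we cut at that point. Such a cut retains $Q$. Therefore, after $O(1)n^3\ln(2nV/\delta)$ calls, all $2n$ points lie in $Y$ and have $f\le u+3\delta\le\Opt+4\delta$.

Choose affine coordinates in which $E=B_r$, with $r=2n^{3/2}$. The test points become $\pm\sqrt n\,e_i$, and their convex hull contains $B_1$. Together with (\ref{Q}), this gives
$$
B_1\subset Y\subset B_{3rV/\delta},\qquad Q\subset B_r,\qquad f\le\Opt+4\delta\ \hbox{ on }B_1 .
$$
For an answer $g$ at $y\in Y$, we have $f(y)-\delta+\langle g,z-y\rangle\le f(z)$ on $Y$. Maximizing over $z\in B_1$, we get
$$
\langle g,y\rangle\ge|g|+f(y)-\Opt-5\delta .
$$
In particular, (\ref{coerc}) holds with $\Delta=5\delta$. If $f(y)\le\Opt+5\delta$, then $(y+4y_*)/5\in Q$, so $|y|\le9r$. With $\rho=10r$ we conclude that
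\begin{equation}\label{far}
\langle g,y\rangle\ge|g|\quad\hbox{whenever a point $y$ with $|y|=\rho$ is examined.}
\end{equation}

\paragraph{B. A local certificate.}
We win ${\cal G}(R)$ with $R=4\rho\Delta/\epsilon=400n^{3/2}\delta/\epsilon$, using the method of section \ref{s:methods} which fits the memory. The number of calls is within the bound claimed in (i). The result is a combination of the functions $\sigma$ which is negative on $B_{4\rho}$.

\paragraph{C. Extending it to $Y$.}
This stage needs memory one. It is a version of the algorithms of Gilbert and von Neumann \cite{Gil,EF}. Normalize the combination to the form $\langle\xi,\cdot\rangle-1$, so that $\rho|\xi|\le\frac14$.

While $\xi\ne0$, we examine $y=\rho\xi/|\xi|$ and scale the resulting $\sigma$ so that $|g|=1$. By (\ref{far}), the number $\mu=\langle g,\xi\rangle/|\xi|$ is at least $1/\rho$. Also $\sigma(0)\le\rho\mu$.

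We add $\mu|\xi|\sigma$ to the combination. The new gradient has norm $|\xi|\sqrt{1-\mu^2}$, and the new value at the origin is at most $-1+\mu^2/4$. After normalization, $|\xi|$ has been multiplied by at most
$$
\frac{1-\mu^2/2}{1-\mu^2/4}\le1-\frac{\mu^2}4\le1-\frac1{4\rho^2}.
$$
After $O(1)n^3\ln(2V/\delta)$ steps we have $|\xi|<\delta/(3rV)$, and the combination is negative on $Y$. This gives the certificate, and (\ref{recover}) gives the primal solution.

A pure method with memory $n$ can also carry out this stage. Whenever it has a combination of $n+1$ functions, it minimizes the value at the origin over nonnegative weights which give the same gradient. If this linear program is unbounded, some combination is a negative constant, and we are done. Otherwise there is an optimal solution with at most $n$ nonzero weights. This completes the proof of (i).

\paragraph{Lower bound.}
For (ii), let $Y=B_1$ and $F(x,y)=\langle x,(y,1)\rangle$. Let $X\subset\bR^{n+1}$ be the convex hull of $(0,\delta)$ and of all points $(g,-\langle g,y\rangle)$ with $|g|\le\delta/2$ and $y\in Y$. Then $f\equiv\delta=\Opt$.

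For any $|g_t|\le\delta/2$, the point $x_t=(g_t,-\langle g_t,y_t\rangle)$ is a $\delta$-accurate answer at $y_t$, and $F(x_t,\cdot)=-h_t$. So (\ref{recover}) is an equality for every convex combination of such answers. Scaling the $g_t$ by $2/\delta$ proves (ii). \qed

\appendix
\section{Appendix: Proofs}
\subsection{Proof of Lemma \ref{Lrun}}\label{A:run}
\paragraph{1$^0$.}
Properties (a)--(c) give $\Gamma_t\ge|z_t-z_{t-1}|^2\ge1$. In particular, $T=0$ when $d=0$. We proceed by induction on $d$.

Suppose that $j\ge1$ functions belong to all of $I_\tau,\ldots,I_t$. Let $S$ be their common zero set, and let $o$ be its point nearest to the origin. On $S$ we have $|z|^2=|o|^2+|z-o|^2$. So $z_\tau,\ldots,z_t$, with the other functions restricted to $S$, form a run in dimension $d-j$ with origin $o$. By induction,
\begin{equation}\label{sub}
t-\tau\le C_{d-j}\,\theta^{p_{d-j}}\quad\hbox{whenever }|z_t-o|<\theta .
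\end{equation}

\paragraph{2$^0$.}
Order the functions by the time at which they entered. The members of $I_0$ are the oldest, in some fixed order, and have entry time $0$. Fix $t$. Let $S_j$ be the common zero set of the $j$ oldest members of $I_t$, let $o_j$ be its point nearest to the origin, and put $r_j=|z_t-o_j|$. Then $r_0=|z_t|$, and the last $r_j$ is zero. We claim that if the $j$-th oldest member entered at time $\tau\ge1$, then
\begin{equation}\label{entry}
r_{j-1}\le\Gamma_\tau+2r_j\sqrt{\Gamma_\tau}.
\end{equation}
Put $e=z_\tau-z_{\tau-1}$. We have $z_{\tau-1}\in S_{j-1}$ and $z_\tau\in S_j$, so $\langle o_{j-1},e\rangle=0$. The vector $o_j-o_{j-1}$ is a multiple of the gradient of the restriction of $s_\tau$ to $S_{j-1}$. That gradient has norm at most 1, and its inner product with $e$ is 1. Hence
$$
|o_j-o_{j-1}|\le|\langle o_j-o_{j-1},e\rangle|=|\langle z_\tau,e\rangle-\langle z_\tau-o_j,e\rangle|\le\Gamma_\tau+r_j\sqrt{\Gamma_\tau}.
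$$
Here we used $\langle z_\tau,e\rangle=\frac12(\Gamma_\tau+|e|^2)$, $|e|^2\le\Gamma_\tau$ and $|z_\tau-o_j|\le|z_t-o_j|$. Since $r_{j-1}\le|o_j-o_{j-1}|+r_j$ and $\Gamma_\tau\ge1$, inequality (\ref{entry}) follows.

\paragraph{3$^0$.}
Fix $\rho\ge1$. We count the times $t$ with $\rho\le|z_t|\le2\rho$. Put $\theta_j=\frac13(3\rho)^{2^{-j}}$, so that
$$
\theta_0=\rho,\qquad\theta_{j-1}=3\theta_j^2,\qquad\tfrac13\le\theta_j\le\rho .
$$
For each such $t$, let $j\ge1$ be the first index with $r_j<\theta_j$. We charge $t$ to the pair $(s,j)$, where $s$ is the $j$-th oldest member of $I_t$.

If $s$ entered at time $\tau\ge1$, then $\Gamma_\tau\ge\theta_j^2$. Otherwise (\ref{entry}) would give $r_{j-1}<3\theta_j^2=\theta_{j-1}$. The gains in question sum to at most $4\rho^2$, and $I_0$ has at most $d$ members. So, for a given $j$, at most $(4+d)\rho^2/\theta_j^2$ pairs are charged.

Apply (\ref{sub}) between the entry of $s$ and the last time charged to $(s,j)$. It shows that this pair receives at most $1+C_{d-j}\theta_j^{p_{d-j}}\le C\theta_j^{p_{d-j}}$ charges, where $C$ depends only on $d$. Finally,
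$$
\theta_j^{\,p_{d-j}-2}=\theta_j^{-2^{1-d+j}}\le9\rho^{-2^{1-d}}.
$$
The number of times being counted is therefore at most $9d(4+d)C\rho^{p_d}$. Since $|z_t|\ge1$ for $t\ge1$, summing over the powers of two $\rho\le R$ completes the induction. \qed

\subsection{Proof of Lemma \ref{Lspiral}}\label{A:spiral}
\paragraph{1$^0$. Frames.}
Put $\theta=1/(10\sqrt d)$. A {\sl frame} is a tuple of unit vectors $\nu_1,\ldots,\nu_d$, each within $\theta$ of the corresponding vector of some orthonormal basis. The oracle keeps a frame and a {\sl base point} $o$, and uses the coordinates $\xi_i(y)=\langle\nu_i,y-o\rangle$.

Let $u_1,\ldots,u_d$ be the dual basis. The matrix of a frame has singular values at least $0.9$. Hence $|u_i|\le2$, and
\begin{equation}\label{near}
|y-o|\le10\sqrt d\quad\hbox{whenever }\max_i|\xi_i(y)|\le5 .
\end{equation}
The oracle's strategy consists of {\sl moves}. Between moves, two conditions hold:
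\begin{itemize}
\item every retained cut has gradient $\pm\nu_i$ for some $i$, called its {\sl color};
\item there is a witness $z$, with $|\xi_i(z)|\le1$ for all $i$, at which all retained cuts are at least 1.
\end{itemize}
Initially $o=z=0$ and the frame is orthonormal.

\paragraph{2$^0$. One move.}
A move is specified by an index $j$ and a vector $\nu'$ with $|\nu'-\nu_j|\le\theta$, such that replacing $\nu_j$ by $\nu'$ gives a frame. We allow $\nu'=\nu_j$. The cuts of color $j$ present at the start of the move are called {\sl old}. Answers $\pm\nu'$ given during the move produce {\sl new} cuts of color $j$. Let $\bar\xi$ be the initial value of $\xi_j(z)$. The move ends as soon as at least one step has been made and no old cut is retained.

Given a search point $y$, the oracle acts as follows.
\begin{itemize}
\item Suppose that some color $i\ne j$ is absent from the bundle. The oracle resets $\xi_i(z)$ to whichever of $\pm1$ is farther from $\xi_i(y)$. It answers $\pm\nu_i$, with the sign which makes the cut at least 1 at $z$.
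\item Otherwise at most one cut of color $j$ is retained. If there is one, it is old, because the move has not ended. Choose a sign so that this cut stays at least 1 when $\xi_j(z)=\bar\xi\pm4$. The oracle resets $\xi_j(z)$ to this value or to $\bar\xi$, whichever is farther from $\langle\nu',y-o\rangle$. That distance is at least 2. It answers $\pm\nu'$, with the sign of $\langle\nu',y-o\rangle-\xi_j(z)$.
\end{itemize}
All coordinates of $z$ remain at most 5 in absolute value. By (\ref{near}), we always have $|\langle\nu',z-o\rangle-\xi_j(z)|\le1$. So a new cut of color $j$ is at least 1 at $z$ for as long as $\xi_j(z)$ is unchanged. That coordinate changes only when no new cut of color $j$ is retained. Every other cut depends on its own coordinate only. Thus $z$ remains a witness.

If the move never ends, the lemma is proved. If it ends, the oracle replaces $\nu_j$ by $\nu'$ and shifts $o$ along $u_j$ so that $\langle\nu',z-o\rangle=0$. The other coordinates do not change, so the conditions in 1$^0$ are restored. Before the shift, $|\langle\nu',z-o\rangle|\le6$, and $\langle\nu',u_j\rangle\ge0.8$. We conclude that {\sl a move takes at least one step, and shifts $o$ along $u_j$ by a distance of at most $15$.}

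\paragraph{3$^0$. Turning.}
Let the frame be orthonormal, and let $S$ be the span of its last $l\ge2$ vectors. A planar rotation of $S$ brings $\nu_{d-l+1}$ to any prescribed unit vector of $S$. Split this rotation into $\lceil\pi/\theta\rceil$ equal rotations, and perform each of them by $l$ moves, one vector at a time.

The dual vectors used in these moves are orthogonal to $\nu_1,\ldots,\nu_{d-l}$, so they lie in $S$. The whole turn therefore shifts $o$ within $S$, by at most $\Lambda=15d\lceil\pi/\theta\rceil$.

\paragraph{4$^0$. Nested spirals.}
We prove the following by induction on $l\le d$.
\begin{quote}
Let the frame be orthonormal, let $S$ be the span of its last $l$ vectors, and let $r$ be large enough. Then the oracle can make at least $c_dr^{p_l}$ moves, involving only these vectors and ending with an orthonormal frame, while the displacement of $o$ stays in $S\cap B_r$.
\end{quote}
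For $l=1$, make $\lfloor r/15\rfloor$ moves with $j=d$ and $\nu'=\nu_d$.

For $l\ge2$, work in rounds. Let $w\in S$ be the displacement at the start of a round. First turn the frame so that $w$ is a multiple of $\nu_{d-l+1}$. Then apply the claim for $l-1$ with radius $\sqrt r$.

The motion in the second part is orthogonal to $w$. So throughout the round the squared displacement is at most
$$
\big(\sqrt{|w|^2+r}+\Lambda\big)^2\le|w|^2+Cr,\qquad C=1+3\Lambda+\Lambda^2,
$$
provided that $|w|\le r$ and $r\ge1$. We can therefore make $\lfloor r/C\rfloor$ rounds, each of at least $c_dr^{p_{l-1}/2}$ moves. Since $1+p_{l-1}/2=p_l$, the claim follows with a smaller $c_d$.

It remains to take $l=d$ and $r=R-10\sqrt d$. By (\ref{near}), the witness never leaves $B_R$. \qed

\end{document}
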